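# Logarithmically many sequences suffice for sparse Potts inference in the equilibrium model of a binary phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequences in an alignment share ancestors, and this biases the couplings inferred from them. Obermayer and Levine described such data by one equilibrium distribution on all nodes of a phylogenetic tree, of which only the leaves are observed, and only once. We determine how many sequences are needed to infer the couplings of this model. We assume a binary tree, a contact graph of bounded degree, bounded fields and couplings, and branch interactions that are bounded and uniformly invertible. There is no condition on the shape of the tree and no high-temperature condition. If the tree and its branch interactions are known, then $M=O(\varepsilon^{-2}\log(N/\varepsilon))$ sequences of length $N$ determine every parameter to within $\varepsilon$, in polynomial time with a large exponent. On every tree, $\Omega(\varepsilon^{-2}\log N)$ sequences are necessary. If neither the tree nor its branch interactions are known, an exhaustive search on the same number of sequences recovers the couplings at all but $O(\varepsilon^{-2}\log M)$ sites. Given linearly many sister pairs whose two branches are identical, a convex estimator attains the optimal rate. Finally, reweighting and rescaling of moments can rank a false contact above a true one, even with exact ensemble averages.

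---

Inverse Ising and Potts inference separates direct interactions from indirect correlations, and is widely used to predict residue contacts from protein alignments [1, 2]. Its theory is well developed for independent samples. A model of bounded degree and strength on $N$ sites can be learned efficiently from order $\log N$ samples, without any decay of correlations [3–6], and this order is necessary [7]. Homologous sequences, however, are the leaves of a single tree. Their fluctuations are coherent, and the ancestors that cause these fluctuations are not observed. The effect on inferred contacts is well documented [8, 9].

Obermayer and Levine [10] made this a precise inference problem. In their model every node of the tree carries a sequence. Sites within a sequence interact through the unknown couplings, and adjacent sequences interact through a phylogenetic background. They maximized the likelihood by a cluster expansion whose cost is exponential in the cluster size, and noted that it would be prohibitive for amino acids. Their simulations suggested that the detailed shape of the tree matters little, and that rescaling moments works better than reweighting sequences. They also asked whether phylogeny can be ignored when only the contact graph is wanted. Their analysis does not establish whether one alignment determines the couplings, or how large it must be.

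Existing guarantees do not answer this. Dagan et al. [11] estimate Ising models from one sample, including chains of dependent samples, but they observe every spin. Jayakumar et al. [12] learn from independent draws of a metastable distribution. Bresler, Koehler and Moitra [13] learn ferromagnets with hidden spins when the observed spins have small Markov blankets. In our problem the ancestors form one connected tree, and summing over them leaves no small blankets. Rodriguez Horta et al. [14] develop a likelihood method for Gaussian variables on a tree. The closest rigorous work on phylogenies that we know is by Chakrabarty, Kannan and Tian [15]. They detect dependence between two characters in certain Markov models, but do not separate direct from indirect interactions or estimate couplings.

Here we show that, in the model of [10] with bounded degree, bounded parameters and nondegenerate branches, a known binary phylogeny costs only a constant factor in the number of sequences, for any accuracy $\varepsilon\ge N^{-O(1)}$ (Theorems 1 and 2). If the phylogeny is unknown and computing time is unrestricted, the only further loss is a set of $O(\varepsilon^{-2}\log M)$ sites (Theorem 3). We also give a convex estimator for sister sequences with equal branches (Theorem 4), and answer the question about the contact graph in the negative (Proposition 5).

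The proof has two main steps. First, any model supplies an exactly unbiased estimate of an ancestral spin from a bounded number of nearby observed entries. This estimate is valid only if the model is correct. Second, to compare two models, we decode the ancestor of one leaf twice, once under each model, from disjoint sets of other leaves. We combine the results so that the correct decoder removes the incorrect one from the expectation. This works even when the two models have different trees.

Sec. 1 defines the problem and constructs this comparison. Sec. 2 states and proves the results, and its statements can be read directly after Sec. 1.1. Sec. 3 discusses their limits.

## 1. Methods

### 1.1. Definition of the problem

Let $T$ be a tree with $M\ge4$ labelled leaves and $M-2$ internal nodes of degree three, called *ancestors*. Each node $\alpha$ carries a sequence $x_\alpha\in\{1,\dots,q\}^N$, where $q,N\ge2$. A pair $(\alpha,i)$ of a node and a site is a *spin*. The joint distribution is

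$$
\mathcal P(x)\propto\prod_{\alpha}\exp\Big(\sum_i h_i(x_{\alpha i})+\sum_{i<j}J_{ij}(x_{\alpha i},x_{\alpha j})\Big)\prod_{\{\alpha,\beta\}\in T}\ \prod_i A_{\alpha\beta}(x_{\alpha i},x_{\beta i}),\tag{1}
$$

with $J_{ji}=J_{ij}^{\mathsf T}$ and $A_{\beta\alpha}=A_{\alpha\beta}^{\mathsf T}$. We fix the gauge by $h_i(q)=J_{ij}(s,q)=J_{ij}(q,s)=0$. The data are the leaf sequences of **one** draw from (1).

We make two assumptions, with arbitrary known constants $d\ge1$ and $\lambda,\kappa>0$.

- **(A1)** The couplings vanish outside the edges of a graph $G$ of maximum degree at most $d$. All entries of $h$ and $J$ lie in $[-\lambda,\lambda]$.
- **(A2)** Each branch matrix $A_{\alpha\beta}$ has entries in $[\kappa,1]$ and smallest singular value at least $\kappa$.

A *model* is a tuple $\mathcal M=(T,A,G,h,J)$ satisfying these assumptions, and $(T,A)$ is its *background*. The graph $G$ is never given to the estimator. The model of [10] is the case $q=2$, with $A_{\alpha\beta}(s,t)\propto e^{K_{\alpha\beta}st}$ for $s,t=\pm1$ and the species fields $g_\alpha$ absorbed into the branch matrices. There (A2) says that $|K_{\alpha\beta}|$ is bounded away from zero and infinity and that $g_\alpha$ is bounded.

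Throughout, $c$ and $C$ are positive constants that depend only on $q,d,\lambda,\kappa$ and may change from line to line. The accuracy $\varepsilon$ lies in $(0,1]$ and the failure probability $\delta$ in $(0,1)$.

Two spins are *neighbours* if they lie at the same site of adjacent nodes, or in the same node at sites adjacent in $G$. Then (1) is a Markov random field of degree at most $d+3$. Given all other spins, any spin takes any value with probability at least

$$
p_0=q^{-1}\kappa^3e^{-2\lambda(d+1)}.\tag{2}
$$

For a set $\Lambda$ of spins, $\mathbb E[f\mid\Lambda^c]$ denotes the expectation given all spins outside $\Lambda$, including ancestral ones.

### 1.2. Decoding an ancestral spin

The first lemma removes one spin from a function without changing its conditional mean.

**Lemma 1.** *Let $\alpha,\beta$ be adjacent nodes and $j$ a site. There is a linear map $f\mapsto\tilde f$ on functions of the configuration that fixes constants and satisfies $\|\tilde f\|_\infty\le C\|f\|_\infty$ and*

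$$
\mathbb E[\tilde f\mid\{(\beta,j)\}^c]=\mathbb E[f\mid\{(\beta,j)\}^c].
$$

*The function $\tilde f$ does not depend on $(\alpha,j)$. Apart from spins on which $f$ depends, it depends only on $(\beta,j)$ and its neighbours.*

*Proof.* Fix all spins except $t=x_{\alpha j}$ and $s=x_{\beta j}$. Write $f=f(t,s)$ and $A=A_{\alpha\beta}$. The conditional law of $s$ is proportional to $A(t,s)w(s)$, where

$$
w(s)=\exp\Big(h_j(s)+\sum_kJ_{jk}(s,x_{\beta k})\Big)\prod_{\gamma\sim\beta,\ \gamma\ne\alpha}A_{\gamma\beta}(x_{\gamma j},s)
$$

does not depend on $t$. Define

$$
\tilde f(s)=\frac1{w(s)}\sum_tA^{-1}(s,t)\sum_{s'}A(t,s')\,w(s')\,f(t,s').
$$

Then $\sum_sA(t,s)w(s)\tilde f(s)=\sum_sA(t,s)w(s)f(t,s)$ for every $t$, which is the required identity. The other properties follow from the formula, (A1) and (A2). ∎

For example, let a leaf $b$ be joined to an ancestor $u$ by an Ising coupling $K$, and let $H$ be the field on $(b,i)$ from all other terms. Then

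$$
\frac{x_{bi}\,\big(\cosh 2K+e^{-2x_{bi}H}\big)}{\sinh 2K}
$$

depends only on the sequence at $b$ and has conditional mean exactly $x_{ui}$. Correcting a known noise channel to obtain unbiased statistics is a familiar device [16]. We iterate it along the tree, in the pattern known as graph infection or zero forcing [17].

Fix $\ell=19200$ and $r=13\ell$. We have not tried to optimize these numbers. Let $a$ be a leaf and $u$ the ancestor adjacent to it. Orient the tree away from $a$, so that each ancestor has two *successors* and the other leaves have none.

A *probe* for $a$ is a connected set $R$ of at most $r$ nodes, with $u\in R$ and $a\notin R$, that has the following property. Every ancestor $\alpha\in R$ has a successor $\alpha^+$ such that $\alpha^+$ and all successors of $\alpha^+$ belong to $R$.

Let $D_i$ be the ball of radius $r$ around site $i$ in $G$. The *truncation* of a model at $i$ is obtained by deleting the edges of $G$ with no endpoint in $D_i$ and setting the fields outside $D_i$ to zero.

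**Lemma 2.** *Let $R$ be a probe for $a$, let $i$ be a site, and put $B=(R\setminus\{u\})\times D_i$. There are functions $W_1,\dots,W_q$ of the observed spins in $B$ such that*

$$
|W_t|\le C,\qquad\sum_tW_t=1,\qquad\mathbb E[W_t\mid B^c]=\mathbf 1\{x_{ui}=t\}.\tag{3}
$$

*They depend on the model only through its truncation at $i$.*

*Proof.* List the ancestors in $R$ as $\alpha_1=u,\alpha_2,\dots$ in order of nondecreasing distance from $a$. Start with $f=\mathbf 1\{x_{ui}=t\}$. At stage $k$, apply Lemma 1 with $(\alpha,\beta)=(\alpha_k,\alpha_k^+)$, once for each site $j$ within distance $k-1$ of $i$.

The spins introduced at this stage lie in $\alpha_k^+$ or its successors. These nodes belong to $R$ and are farther from $a$ than $\alpha_1,\dots,\alpha_k$. By induction, after stage $k$ the function involves only nodes in $R\setminus\{\alpha_1,\dots,\alpha_k\}$ and sites within distance $k$ of $i$.

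The final function $W_t$ therefore involves only observed spins in $B$. There are at most $C$ steps. Each preserves $\mathbb E[\,\cdot\mid B^c]$, because its spin $(\beta,j)$ lies in $B$. Since $(u,i)\notin B$, this gives the last identity in (3). The same linear map is applied for every $t$ and it fixes constants, so $\sum_tW_t=1$. ∎

### 1.3. Disjoint probes in two trees

**Lemma 3.** *Let $T$ and $T'$ be any two binary trees on the same $M$ leaves. At least $M/400$ leaves have a probe in $T$ and a probe in $T'$ with no leaf in common.*

*Proof.* **Step 1: most leaves of one tree have two probes with no common leaf.** Call an ancestor *heavy* if each of its three branches contains more than $\ell$ leaves. Root the tree at any leaf. The nodes with more than $\ell$ leaves below them form a subtree with fewer than $M/\ell$ tips, and every heavy node is a branch point of this subtree. So there are fewer than $M/\ell$ heavy nodes.

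Call a leaf *good* if no heavy node is within distance 5 of it. At most 48 leaves lie within distance 5 of any node. Hence all but $48M/\ell=M/400$ leaves are good.

Let $a$ be good, and orient the tree away from $a$. Call an ancestor *wide* if the subtrees at both its successors have more than $\ell$ leaves. Of any two wide nodes, one has the other in its branch towards $a$. That branch contains an entire successor subtree of the other node, so the first node is heavy. Thus at most one wide node lies within distance 5 of $a$.

Choose either successor $v$ of $u$. Take $u$, $v$ and the successors of $v$. If one of these nodes other than $u$ is wide, add one of its successors together with the successors of that node. Besides $u$, we now have at most six nodes, all within distance 5 of $a$. For each ancestor among them that is not wide, add an entire successor subtree with at most $\ell$ leaves.

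The result is a probe with at most $12\ell+1$ nodes, and its leaves lie in the subtree at $v$. The two choices of $v$ give two probes with no common leaf.

**Step 2: one tree has many sisters.** Two leaves are *sisters* if they are adjacent to the same ancestor. Suppose that in one tree, say $T$, at least $M/200$ leaves have a sister. At least $M/400$ of them are good in $T'$. If $a$ is such a leaf and $b$ is its sister, then $\{u,b\}$ is a probe in $T$. One of the two probes for $a$ in $T'$ avoids $b$.

**Step 3: both trees have few sisters.** In either tree, let $n_k$ count the ancestors adjacent to exactly $k$ leaves. Now $n_2<M/400$. From $n_0+n_1+n_2=M-2$ and $n_1+2n_2=M$ we get $n_0=n_2-2$, so $n_0+n_2<M/200$.

Discard every leaf within distance 5 of an ancestor counted by $n_0$ or $n_2$, in either tree. This discards fewer than $96M/200$ leaves. Around a remaining leaf $a$, the tree $T$ is a path $u_{-4},\dots,u_4$ with one leaf $a_k$ attached to each $u_k$, where $a_0=a$. The same holds in $T'$.

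In $T$ there is a probe with leaf set $\{a_1,a_2\}$, given by

$$
u_0^+=u_1,\quad u_1^+=a_1,\quad u_2^+=a_2.
$$

There is another with leaf set $\{a_1,a_3,a_4\}$, given by

$$
u_0^+=u_1,\quad u_1^+=a_1,\quad u_2^+=u_3,\quad u_3^+=a_3,\quad u_4^+=a_4.
$$

Their mirror images are also probes.

Likewise, $T'$ has two probes whose leaf sets are disjoint pairs. At least one of these pairs, call it $P$, differs from $\{a_{-1},a_1\}$. If $P$ misses $\{a_1,a_2\}$ or $\{a_{-1},a_{-2}\}$, we are done. Otherwise $P$ has exactly one element in each, and by symmetry we may assume $a_2\in P$. Then $P$ misses $\{a_1,a_3,a_4\}$. ∎

### 1.4. A statistic that separates two models

Consider two models $\mathcal M$ and $\mathcal M'$ on the same leaves and sites. Primes refer to $\mathcal M'$. We say that the models *differ at $i$* in either of two cases:

- some entry of some $J_{ij}-J'_{ij}$ has absolute value at least $\varepsilon$;
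- the backgrounds are equal and some entry of $h_i-h'_i$ has absolute value at least $\varepsilon$.

Fix a leaf $a$ from Lemma 3, with adjacent ancestors $u$ in $T$ and $u'$ in $T'$. Let $S$ be the set of sites adjacent to $i$ in $G$ or $G'$, so $|S|\le2d$. Under $\mathcal M$, the law of $x_{ai}$ given all other spins is

$$
p^y_t(s)\propto A_{au}(s,t)\exp\Big(h_i(s)+\sum_{j\in S}J_{ij}(s,y_j)\Big),\qquad y=x_{aS},\quad t=x_{ui}.
$$

Define $p'^{\,y}_{t'}$ in the same way for $\mathcal M'$, and put $\zeta=p_0\varepsilon/(5q)$.

**Lemma 4.** *If the models differ at $i$, there are $y$ and $t$ such that $\|p_t^y-p'^{\,y}_{t'}\|_\infty>\zeta$ for every $t'$.*

*Proof.* Suppose instead that each pair $(y,t)$ has a partner $t'=\pi_y(t)$ at distance at most $\zeta$.

For fixed $y$, the matrix with columns $p_t^y$ is $A_{au}$ multiplied on each side by a positive diagonal matrix. Its smallest singular value is at least $q^{-1}\kappa e^{-2\lambda(d+1)}\ge p_0$. Its columns are therefore at least $p_0/q>2\zeta$ apart in the maximum norm. Hence $\pi_y$ is injective, and so it is a permutation.

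The average of the log-odds over $t$ is unchanged by a permutation, and it equals

$$
\frac1q\sum_t\log\frac{p^y_t(s)}{p^y_t(q)}=g(s)+h_i(s)+\sum_{j\in S}J_{ij}(s,y_j),\qquad g(s)=\frac1q\sum_t\log\frac{A_{au}(s,t)}{A_{au}(q,t)}.
$$

All probabilities are at least $p_0$. Writing $\Delta$ for the difference between the models, we obtain

$$
\Big|\Delta g(s)+\Delta h_i(s)+\sum_{j\in S}\Delta J_{ij}(s,y_j)\Big|\le 2\zeta/p_0\qquad\text{for all }s,y.
$$

Compare $y=(q,\dots,q)$ with a context that differs from it only at $j$. By the choice of gauge, every entry of $\Delta J_{ij}$ is at most $4\zeta/p_0<\varepsilon$ in absolute value. If the backgrounds are equal, then $\Delta g=0$ and also $|\Delta h_i(s)|<\varepsilon$. This contradicts the hypothesis. ∎

Fix such $y$ and $t$. For each $t'$, choose a state $s_{t'}$ at which $p^y_t$ and $p'^{\,y}_{t'}$ differ by more than $\zeta$, and set

$$
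\psi_{t'}(s)=\zeta\,\frac{\mathbf 1\{s=s_{t'}\}-p'^{\,y}_{t'}(s_{t'})}{p^y_t(s_{t'})-p'^{\,y}_{t'}(s_{t'})}.
$$

Then $|\psi_{t'}|\le1$. Its mean under $p'^{\,y}_{t'}$ is zero, and its mean under $p_t^y$ is $\zeta$ for every $t'$.

Apply Lemma 2 to the two probes of Lemma 3, each in its own model. This gives $W,B$ and $W',B'$. The central statistic of this paper is

$$
\phi_{ai}=\mathbf 1\{x_{aS}=y\}\;W_t\sum_{t'}W'_{t'}\,\psi_{t'}(x_{ai}).\tag{4}
$$

It depends on at most $C$ observed spins, and $|\phi_{ai}|\le C$. We make all arbitrary choices by a fixed rule. The leaves and probes then depend only on the two trees, and $\phi_{ai}$ depends only on the two truncations at $i$.

**Lemma 5.** *Put $\Lambda=B\cup\{(a,i)\}$ and $\Lambda'=B'\cup\{(a,i)\}$. Then*

$$
\mathbb E_{\mathcal M}[\phi_{ai}\mid\Lambda^c]=\zeta\,\mathbf 1\{x_{aS}=y,\ x_{ui}=t\},\qquad\mathbb E_{\mathcal M'}[\phi_{ai}\mid\Lambda'^c]=0.\tag{5}
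$$

*Proof.* The probes share no leaf and neither contains $a$. Under $\mathcal M$, the only factor of (4) that involves spins in $B$ is therefore $W_t$. Averaging over $B$ gives

$$
\mathbf 1\{x_{aS}=y,\ x_{ui}=t\}\sum_{t'}W'_{t'}\,\psi_{t'}(x_{ai}).
$$

On the indicated event, $x_{ai}$ has conditional law $p^y_t$. Averaging over it turns the sum into $\zeta\sum_{t'}W'_{t'}=\zeta$.

Under $\mathcal M'$, averaging over $B'$ gives $\mathbf 1\{x_{aS}=y\}\,W_t\,\psi_{t'}(x_{ai})$ with $t'=x_{u'i}$. On the indicated event, $x_{ai}$ has conditional law $p'^{\,y}_{t'}$, so averaging over it gives zero. ∎

Neither calculation needs the mean of the incorrect decoder. This resembles double robustness in missing-data estimation [18]. The use of three views of one hidden state goes back to identifiability arguments such as Chang's for independent sites [19].

### 1.5. A test between two models

Suppose that $\mathcal M$ and $\mathcal M'$ differ at every site of a nonempty set $I$. Let $\Phi$ be the average of $\phi_{ai}$ over $i\in I$ and over the leaves $a$ of Lemma 3. Put $\tau=\zeta p_0^{2d+1}/2$. We say that $\mathcal M$ *refutes* $\mathcal M'$ on $I$ if $\Phi>\tau$.

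Two models are *$\eta$-close at $i$* if their truncations at $i$ have the same tree and graph, and the entries of $A,h,J$ in these truncations differ by at most $\eta$.

**Lemma 6.** *There is $\eta=c\varepsilon\le\varepsilon$ with the following property. Let the data come from a model $\mathcal M^*$.*

1. *If $\mathcal M^*$ is $\eta$-close to $\mathcal M$ at all sites of $I$, then $\Pr(\Phi\le\tau)\le e^{-c\varepsilon^2M|I|}$.*
2. *If $\mathcal M^*$ is $\eta$-close to $\mathcal M'$ at all sites of $I$, then $\Pr(\Phi>\tau)\le e^{-c\varepsilon^2M|I|}$.*

*Proof.* Consider the first case. The conditional law of $\Lambda$ involves at most $C$ factors of (1), all retained in the truncation at $i$. For every boundary condition, its versions under $\mathcal M$ and $\mathcal M^*$ are therefore within $C\eta$ in total variation.

Let the *block* $\Gamma_{ai}$ consist of $\Lambda$, the spin $(u,i)$ and all spins appearing in (4). By (5) and (2), under $\mathcal M^*$,

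$$
\mathbb E[\phi_{ai}\mid\Gamma_{ai}^c]\ge\zeta p_0^{2d+1}-C\eta\ge3\tau/2\tag{6}
$$

for every boundary condition, provided $\eta/\varepsilon$ is small enough.

Every spin of $\Gamma_{ai}$ has its node within distance $r$ of $a$ in $T$ or $T'$, and its site within distance $r$ of $i$ in $G$ or $G'$. Hence each block has at most $C$ spins, and each spin lies in at most $C$ blocks. Since the true field has bounded degree, the blocks can be coloured with $\chi\le C$ colours so that blocks of one colour are disjoint and nonadjacent.

Given all spins outside the blocks of one colour, these blocks are independent, and each satisfies (6). Apply Hoeffding's lemma within each colour and Hölder's inequality across colours, as in [20]. If $n\ge M|I|/400$ is the number of blocks, then for $\theta>0$,

$$
\mathbb E\,e^{-\theta\sum(\phi_{ai}-3\tau/2)}\le\prod_{k=1}^{\chi}\Big(\mathbb E\,e^{-\theta\chi\sum_{\text{colour }k}(\phi_{ai}-3\tau/2)}\Big)^{1/\chi}\le e^{Cn\theta^2}.
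$$

Markov's inequality with $\theta=c\tau$ gives $\Pr(\Phi\le\tau)\le e^{-cn\tau^2}$, and $\tau=c\varepsilon$.

In the second case, form the blocks from $\Lambda'$ and the spins in (4). The conditional means are then at most $C\eta\le\tau/2$, and the same argument bounds the upper tail. ∎

## 2. Results

### 2.1. Inference with a known background

We begin with the setting of [10], in which the tree and its branch matrices are given. The estimator is built from pairwise tests, following Le Cam and Birgé [21].

**Theorem 1.** *Assume (A1) and (A2), and let the background be known. If*

$$
M\ge C\varepsilon^{-2}\log\frac N{\varepsilon\delta},
$$

*then an estimator using at most $(MN/\varepsilon)^C$ arithmetic operations returns every entry of $h$ and $J$ to within $\varepsilon$, with probability at least $1-\delta$. The constant does not depend on the tree.*

*Proof.* It suffices to obtain accuracy $2\varepsilon$. Take $\eta$ from Lemma 6 and fix a site $i$.

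The *candidates* at $i$ are the models with the given background that equal their own truncation at $i$ and whose fields and couplings are multiples of $\eta$. Each involves at most $C$ sites, so there are at most $(N/\varepsilon)^C$ candidates. Run the test with $I=\{i\}$ for every ordered pair of candidates that differ at $i$. Choose a candidate that is never refuted, and output its $h_i$ and its $J_{ij}$ for $j>i$. If there is none, output zero.

Let $\mathcal M_0$ be the truncation of the true model at $i$, with fields and couplings rounded towards zero. It is a candidate and is $\eta$-close to the truth at $i$. By Lemma 6, except with probability $(N/\varepsilon)^Ce^{-c\varepsilon^2M}$, both of the following hold:

- no candidate refutes $\mathcal M_0$;
- $\mathcal M_0$ refutes every candidate that differs from it at $i$.

Then an unrefuted candidate exists, and its parameters at $i$ are within $\varepsilon+\eta\le2\varepsilon$ of the truth. A union bound over $i$ gives the stated probability.

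The construction in Lemma 3 takes polynomial time, and each test takes at most $CM$ operations. ∎

In particular, if every nonzero $J_{ij}$ has an entry larger than $2\varepsilon$ in absolute value, thresholding at $\varepsilon$ recovers the contact graph exactly.

A lower bound needs some care, because near a phase transition the distribution can be unusually sensitive to a coupling. The next proof shows that it cannot be so sensitive throughout the parameter range.

**Theorem 2.** *Fix any background satisfying (A2), and let $N\ge8$ and $\varepsilon\le\lambda/3$. Suppose that, for every $(h,J)$ satisfying (A1), an estimator returns all entries of $J$ to within $\varepsilon$ with probability at least $2/3$. Then*

$$
M\ge\frac{\lambda}{216\,\varepsilon^2}\log\lfloor N/2\rfloor .
$$

*This holds even if the estimator knows the background and sees all ancestral sequences.*

*Proof.* Set $h=0$ and form $n=\lfloor N/2\rfloor$ disjoint pairs of sites. Within a pair $\{i,j\}$, allow only the entry $J_{ij}(1,1)=\vartheta$ to be nonzero. Different pairs are independent. The law $P_\vartheta$ of one pair is an exponential family with sufficient statistic $\sum_\alpha\mathbf 1\{x_{\alpha i}=x_{\alpha j}=1\}$. Its mean $\nu(\vartheta)$ is increasing and lies in $[0,2M]$.

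The interval $[0,\lambda]$ contains at least $\lambda/(6\varepsilon)$ consecutive intervals of length $3\varepsilon$. On one of them, say $[\vartheta,\vartheta+3\varepsilon]$, the mean increases by at most $12M\varepsilon/\lambda$. The sum of the two relative entropies between its endpoint laws is

$$
3\varepsilon\,\big(\nu(\vartheta+3\varepsilon)-\nu(\vartheta)\big)\le36M\varepsilon^2/\lambda .
$$

Give one uniformly chosen pair the parameter $\vartheta+3\varepsilon$, and all others the parameter $\vartheta$. Comparing with the model in which all parameters equal $\vartheta$, the mutual information between the chosen pair and the configuration is at most $36M\varepsilon^2/\lambda$. An $\varepsilon$-accurate estimate identifies that pair. Fano's inequality gives

$$
\tfrac23\log n\le36M\varepsilon^2/\lambda+\log2 .
$$

Since $n\ge4$, we have $\log2\le\frac12\log n$, and the bound follows. ∎

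For constant confidence and $N^{-O(1)}\le\varepsilon\le\min(1,\lambda/3)$, the required number of sequences is therefore $\Theta(\varepsilon^{-2}\log N)$ on every binary tree, from the perfectly balanced tree to the caterpillar.

### 2.2. Inference with an unknown tree

Lemma 6 does not require the two models to share a tree. We can therefore estimate the couplings without first identifying the phylogeny, and without the neutral reference columns used in [10].

**Theorem 3.** *Assume (A1) and (A2), and let the tree and all branch matrices be unknown. If $M\ge C\varepsilon^{-2}\log(N/\varepsilon)$, there is an estimator $\hat J$, defined by exhaustive search, such that with probability at least $1-e^{-M}$,*

$$
\#\Big\{i:\ \max_{j,s,t}\big|\hat J_{ij}(s,t)-J_{ij}(s,t)\big|>\varepsilon\Big\}\le C\varepsilon^{-2}\log M .
$$

*Proof.* Again it suffices to obtain accuracy $2\varepsilon$. Choose a set of at most $(C/\eta)^{q^2}$ matrices satisfying (A2) that approximates every such matrix entrywise to within $\eta$. The candidates are now all models, on all binary trees, whose branch matrices lie in this set and whose fields and couplings are multiples of $\eta$.

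Put $m=\lceil C_0\varepsilon^{-2}\log M\rceil$, with $C_0$ a large constant. If $m>N$ there is nothing to prove. For every ordered pair of candidates, run the test on every set $I$ of $m$ sites at which they differ. Output the couplings of a candidate that is never refuted, or zero if there is none.

Let $\mathcal M_0$ be a candidate obtained by rounding the true model while keeping its tree and graph. It is $\eta$-close to the truth at every site. We count the distinct tests involving $\mathcal M_0$. Apart from the order of the pair, such a test is determined by the following data about the other candidate:

- its tree, with at most $(2M)^M$ choices;
- its branch matrices, with at most $(C/\eta)^{2q^2M}$ choices;
- the set $I$, and the graph, fields and couplings of its truncations at these sites, with at most $(N/\varepsilon)^{Cm}$ choices.

Its fields and couplings elsewhere do not enter the test. Since $M\ge1/\varepsilon$, Lemma 6 shows that the probability that any of these tests errs is at most

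$$
\exp\Big(C_1M\log M+C_1m\log(N/\varepsilon)-c\,\varepsilon^2Mm\Big),
$$

where $C_1$ and $c$ do not depend on $C_0$. For $C_0$ large, the first term is at most a quarter of the last in magnitude. The same holds for the second term by the hypothesis on $M$. The probability is then at most $e^{-c\varepsilon^2Mm/2}\le e^{-M}$.

If none of these tests errs, $\mathcal M_0$ is unrefuted, and it refutes every candidate that differs from it at $m$ or more sites. The output is therefore within $\varepsilon+\eta$ of the true couplings at all but fewer than $m$ sites. ∎

The bound on the exceptional set does not involve $N$. For fixed $\varepsilon$ and $M=C\log N$, only $O(\log\log N)$ of the $N$ sites can be affected. If all contacts are stronger than $2\varepsilon$, thresholding gives the contact graph with $O(\log\log N)$ errors.

### 2.3. A convex estimator for sister sequences

Under a molecular clock, sisters are equally far from their ancestor. The decoders are then unnecessary. Let $a,b$ be sisters with $A_{au}=A_{bu}$, and fix a site $i$. For $j\ne i$ and $s,t<q$, define

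$$
\varphi_{jst}=\big(\mathbf 1\{x_{ai}=s\}-\mathbf 1\{x_{bi}=s\}\big)\big(\mathbf 1\{x_{aj}=t\}-\mathbf 1\{x_{bj}=t\}\big),\qquad w^*_{jst}=J_{ij}(s,t).
$$

Let $x^{\rm sw}$ be the configuration with $x_{ai}$ and $x_{bi}$ exchanged. The exchange reverses the sign of $\varphi$. It leaves the product of the field and branch factors in (1) unchanged, so

$$
\mathcal P(x)/\mathcal P(x^{\rm sw})=e^{w^*\cdot\varphi}.\tag{7}
$$

The ancestor has cancelled. Given $n$ disjoint pairs of this kind, with feature vectors $\varphi^{(1)},\dots,\varphi^{(n)}$, define

$$
\hat w\in\operatorname*{argmin}_{\|w\|_1\le dq^2\lambda}\ \mathcal L(w)+\mu\|w\|_1,\qquad\mathcal L(w)=\frac1n\sum_{k=1}^n\log\big(1+e^{-w\cdot\varphi^{(k)}}\big).\tag{8}
$$

This is a conditional likelihood in the sense of Andersen and Chamberlain [22], with the ancestor as the nuisance parameter. Comparisons between sisters have a long history in phylogenetics [23], and CherryML [24] uses pairs of leaves in a composite likelihood for substitution rates. The error analysis below follows the standard scheme for $\ell_1$ penalties [25].

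**Theorem 4.** *Assume (A1) and (A2). Suppose that we are given $n\ge C\log(N/\delta)$ disjoint sister pairs, each with two equal branch matrices, and nothing else about the background. Take $\mu=C_1\sqrt{\log(N/\delta)/n}$ for a suitable constant $C_1$. With probability at least $1-\delta$, simultaneously for all sites,*

$$
\|\hat w-w^*\|_2\le C\sqrt{\log(N/\delta)/n}.
$$

*Proof.* Condition on all ancestors, so that the pairs are independent. One pair contributes $-\varphi/(1+e^{w^*\cdot\varphi})$ to $n\nabla\mathcal L(w^*)$. By (7), the contributions of $x$ and $x^{\rm sw}$ cancel in expectation.

Let $\hat\Sigma=n^{-1}\sum_k\varphi^{(k)}\varphi^{(k)\mathsf T}$, and let $\Sigma$ be its conditional mean. By Hoeffding's inequality, with probability at least $1-\delta$ we have, at all sites,

$$
\|\nabla\mathcal L(w^*)\|_\infty\le\mu/2,\qquad\|\hat\Sigma-\Sigma\|_{\max}\le\mu .
$$

Next we show that $v^{\mathsf T}\Sigma v\ge c\|v\|_2^2$ for all $v$. Since $G$ can be coloured with $d+1$ colours, there are a state $s<q$ and an independent set $U\not\ni i$ with

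$$
\sum_{j\in U,\ t<q}v_{jst}^2\ge\frac{\|v\|_2^2}{q(d+1)} .
$$

The event $\{x_{ai}=s,\ x_{bi}=q\}$ has probability at least $p_0^2$. On this event, $v\cdot\varphi=\sum_j(v_{jsx_{aj}}-v_{jsx_{bj}})$, where $v_{jsq}=0$. Given all other spins, the spins $(a,j)$ with $j\in U$ are independent. By (2), each contributes a variance of at least $p_0^2\sum_tv_{jst}^2$. This proves the claim, with $c=p_0^4/(q(d+1))$.

Now put $v=\hat w-w^*$, and let $F$ be the support of $w^*$, so $|F|\le dq^2$. On the constraint set, $|w\cdot\varphi|\le dq^2\lambda$, so the logistic loss has curvature at least $c$. Optimality of $\hat w$ gives

$$
c\,v^{\mathsf T}\hat\Sigma v\le\tfrac32\mu\|v_F\|_1-\tfrac12\mu\|v_{F^c}\|_1 .
$$

Hence $\|v\|_1\le4\|v_F\|_1\le C\|v\|_2$. It follows that $v^{\mathsf T}\hat\Sigma v\ge(c-C\mu)\|v\|_2^2\ge\frac c2\|v\|_2^2$ for the assumed $n$. Substituting into the last display gives $\|v\|_2\le C\mu$. ∎

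When $n$ is proportional to $M$, this attains the rate of Theorem 2. A Yule tree has about $M/3$ sister pairs on average [26]. Evaluating the gradients of (8) for all sites takes $O(nq^2N^2)$ operations, and no partition function appears.

### 2.4. Reweighting and rescaling

We now ask whether phylogeny can be ignored if only the contact graph is wanted. In this subsection we use the notation of [10]. Spins take values $\pm1$, all fields vanish, and $A_{\alpha\beta}(s,t)\propto e^{K_{\alpha\beta}st}$ with $0<K_-\le K_{\alpha\beta}\le K_+$.

Take fixed weights $w_a\ge0$ that sum to one, and a rescaling factor $\rho\in(0,1]$. For $i\ne j$, put

$$
m_{ij}=\sum_aw_a\,\mathbb E[x_{ai}x_{aj}],\qquad\tilde m_{ij}=\rho\,m_{ij}.
$$

Let $\hat J$ be obtained from $\tilde m$ either by exact inverse Ising inference for independent samples or by mean-field inversion. There is no sampling error in this setting.

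**Proposition 5.** *Consider five sites whose only nonzero couplings are $J_{12}=J_{23}=J>0$ and $J_{45}>0$. For every binary tree and every choice of $w$ and $\rho$ as above,*

$$
\hat J_{13}\ge c_*\rho,
$$

*where $c_*>0$ depends only on $J$ and $K_\pm$. If $\tanh K_+<1/3$ and $J_{45}$ is below a positive constant depending only on $J$ and $K_\pm$, then $\hat J_{13}>|\hat J_{45}|$.*

*Proof.* Let $\xi$ be the whole of column 2, including its ancestral entries. Given $\xi$, columns 1 and 3 are independent and identically distributed. Put $f_a(\xi)=\xi_a\mathbb E[x_{a1}\mid\xi]$, and draw $a$ independently with probability $w_a$. Then $m_{12}=m_{23}=\mathbb Ef_a(\xi)$ and $m_{13}=\mathbb Ef_a(\xi)^2$. Hence

$$
m_{13}-m_{12}m_{23}\ge\sum_aw_a\operatorname{Var}_\xi f_a(\xi).
$$

With $u$ adjacent to $a$, we have

$$
\mathbb E[x_{a1}\mid\xi]=\sum_{t=\pm1}\Pr(x_{u1}=t\mid\xi)\tanh(J\xi_a+K_{au}t).
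$$

Reversing $\xi_u$ multiplies the odds of $x_{u1}$ by $e^{\pm4J}$, and these odds always lie between $e^{-(2J+6K_+)}$ and $e^{2J+6K_+}$. So reversing $\xi_u$ changes $f_a$ by an amount bounded below in terms of $J$ and $K_\pm$. Both values of $\xi_u$ have probability bounded below given the rest of $\xi$. Every variance above is therefore at least some $4c_*>0$, and

$$
\Delta:=\tilde m_{13}-\tilde m_{12}\tilde m_{23}\ge\rho\,(m_{13}-m_{12}m_{23})\ge4c_*\rho .
$$

The moments between $\{1,2,3\}$ and $\{4,5\}$ vanish, so both inference methods treat these groups separately. Mean-field inversion gives $\hat J_{13}=\Delta/\det\tilde C\ge\Delta$, where $\tilde C$ is the $3\times3$ correlation matrix. For exact inference, let $p_{\pm\pm}$ be the fitted law of $(x_1x_2,\,x_2x_3)$. Then $p_{++}p_{--}-p_{+-}p_{-+}=\Delta/4$ and $p_{++}p_{--}\le1/4$, so

$$
4\hat J_{13}=\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}\ge1-\frac{p_{+-}p_{-+}}{p_{++}p_{--}}\ge\Delta .
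$$

For the last claim we use Fisher's inequality [27]. In a zero-field ferromagnet, the correlation of two spins is at most the sum, over self-avoiding paths between them, of the product of the hyperbolic tangents of the couplings along the path. Put $k=3\tanh K_+<1$ and $z=\tanh J_{45}$. Every path from $(a,4)$ to $(a,5)$ uses the coupling $J_{45}$ at least once. For $z<1-k$ this gives

$$
0\le m_{45}\le\sum_{n\ge0}\big[(k+z)^n-k^n\big]=\frac z{(1-k)(1-k-z)} .
$$

Both methods give $|\hat J_{45}|\le2\rho\,m_{45}$ when $m_{45}\le1/2$. This is less than $c_*\rho$ for small $J_{45}$. ∎

In the last case no threshold on $\hat J$ recovers the contact graph, however large the tree. This is compatible with the numerical finding of [10] that rescaling greatly reduces the mean squared error.

## 3. Discussion

### 3.1. Coherent fluctuations

Column averages can converge slowly. On a balanced tree with uniform Ising coupling $K$ and $h=J=0$, their variance decays more slowly than $1/M$ once $2\tanh^2K>1$ [28]. The rates in Theorems 1–4 are the same on both sides of this threshold. The reason is that (5) and (7) hold for every configuration of the surrounding spins. Long-range order can change how often a local context occurs, but it cannot reverse the sign of the signal.

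The constants do depend on $\kappa$. They deteriorate as branches become very short and sequences become near-duplicates.

### 3.2. Computational cost

The exponent in Theorem 1 is far too large for practical use, and we claim no efficient algorithm for Theorem 3. These two theorems establish what an alignment determines. The estimator suited to applications is (8), which needs correctly identified sisters with equal branches. We have not tested it on biological data.

It remains open whether nearly quadratic time is possible on every tree. We also do not know whether the exceptional sites in Theorem 3 can be removed when $N$ is large compared with $\varepsilon^{-2}\log M$.

### 3.3. Relation to Markov models of evolution

The background in (1) can be any site-independent Markov model whose transition matrices are uniformly positive and invertible and whose root distribution is bounded below. Once $J\ne0$, however, (1) differs from running Glauber dynamics along the branches, as is done in [9]. Lemma 1 relies on the fact that a branch factor is a product over sites. The transition kernel of an interacting process does not factorize in this way, and our theorems make no claim about that model.

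## 4. Conclusions

In the equilibrium model of Obermayer and Levine, with bounded degree, bounded parameters and nondegenerate branches, one alignment of logarithmically many sequences determines the couplings on every known binary tree. For accuracies that are at least inverse polynomial in $N$, the number of sequences is optimal up to a constant on each tree. Without any knowledge of the phylogeny, the same data determine the couplings outside a set of $O(\varepsilon^{-2}\log M)$ sites. Reweighted and rescaled moments can give the wrong contact graph. The estimators that succeed here instead use the joint states of a few closely related sequences.
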